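# Pruning a weighted vote with a given margin: equal weights are nearly the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a weighted vote of $n$ binary classifiers whose margin is at least $\alpha>0$ on every instance, where $n(1-\alpha)/2$ is an integer. For equal weights, Cai, Zhang and Peng bounded the error of the best $k$ members by a hypergeometric tail. For unequal weights they obtained the binomial tail, which can be exponentially larger. We prove that, if the kept members may be reweighted, the hypergeometric bound holds for all weights up to a factor depending only on $\beta=n\alpha/(n-k)<1$. The factor tends to 1 as $\beta\to0$, and it is an absolute constant if six more members are kept. The proof uses an explicit random pruning rule that needs no data. This rule also attains the optimal error exponent for each individual weight vector, provided that $k\to\infty$, the largest weight tends to zero, and $\alpha$ is fixed and stays a fixed distance below the total weight of the $n-k$ lightest members. In that regime, neither stacking nor adaptive evaluation of $k$ members improves the exponent.

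**Keywords:** Classifier ensemble; Classification margin; Ensemble pruning; Boosting; Sampling without replacement

## 1. Introduction

Bagging and boosting predict by a vote among many base classifiers, often more than one can afford to store or evaluate. Ensemble pruning [12] looks for $k$ of the $n$ members that do almost as well. Finding the best ones is NP-hard [17]. Recent methods use mathematical programming [1] or, for unweighted votes, early stopping [11]. A more basic question is how small an error can be guaranteed at all.

The classification margin gives such a guarantee. If a vote has margin at least $\alpha$, then the majority of $k$ members drawn with replacement errs with probability at most a binomial tail. This sampling step underlies the margin bounds of Schapire et al. [15], and the same tail is the guarantee of Freund's boost-by-majority algorithm [6]. Cai, Zhang and Peng [3] posed the question in max–min form. They showed that for $n$ *equally weighted* members, drawing without replacement gives a hypergeometric tail instead. They left drawing without replacement from unequal weights untreated, although unequal weights are what boosting produces.

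Several related tools are available. Discrepancy methods sparsify a vote while preserving its margins on a given sample, with a loss that depends on the sample size [9]. Threshold sampling keeps heavy items and samples the others in proportion to their weights, and it is optimal for variance [4]. Bernstein-type inequalities are known for rejective sampling [2,10]. To our knowledge, none of these gives the hypergeometric bound for unequal weights or identifies the best error exponent. We obtain the first up to a factor controlled by $\beta$, and the second for votes without large weights, under the conditions in the abstract. The sampling probabilities we use are not proportional to the weights.

Section 2 formulates the problem. Section 3 proves the bounds and their tightness. Section 4 applies them to boosting with a finite class, and Section 5 concludes.

## 2. Problem formulation

Let $h_1,\dots,h_n$ be classifiers with values in $\{-1,+1\}$, and let $w_1,\dots,w_n\ge0$ be weights with sum 1. Instances $(x,y)$ are drawn from a distribution $D$. Put $z_i=yh_i(x)$, so that $z_i=1$ exactly when member $i$ is right.

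**Definition 1** (*Margin*). The margin of the vote is $mr(x,y)=\sum_iw_iz_i$. Its distribution function under $D$ is $F_m$.

**Definition 2** (*Committees and adaptive rules*). A committee of size $k$ is a set $S$ of at most $k$ members with voting weights $a_i>0$. It errs when $\sum_{i\in S}a_iz_i\le0$. An adaptive rule of size $k$ is a decision tree that evaluates at most $k$ members on each instance and then outputs a label.

Adaptive rules include every way of stacking $k$ fixed members.

**Definition 3** (*Max–min errors*). For $0<\alpha<1$, let $\mathrm{err}^*(w,k,\alpha)$ be the supremum, over all $h_1,\dots,h_n$ and $D$ with $mr\ge\alpha$ almost surely, of the least error of a committee of size $k$. Define $\mathrm{err}^{\rm ad}(w,k,\alpha)$ in the same way with adaptive rules.

Clearly $\mathrm{err}^{\rm ad}\le\mathrm{err}^*$. For an arbitrary margin distribution, conditioning on $mr\ge\alpha$ gives a committee with error at most $P_D(mr<\alpha)+\mathrm{err}^*(w,k,\alpha)$.

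Let $1\le k<n$. When $t=n(1-\alpha)/2$ is an integer, the hypergeometric bound of [3] is
$$f(n,k,\alpha)=\sum_{j\ge k/2}\binom tj\binom{n-t}{k-j}\Big/\binom nk .$$
Let $W$ be the total weight of the $n-k$ lightest members, and put
$$\beta=\frac{n\alpha}{n-k}.$$
If $\alpha>W$, the $k$ heaviest members with their original weights never err. Since $W\le1-k/n$, this covers the case $\beta>1$. We prove the following.

1. If $\beta<1$ and $t$ is an integer, then $\mathrm{err}^*(w,k,\alpha)\le K(\beta)f(n,k,\alpha)$ for every $w$, where $K(\beta)\to1$ as $\beta\to0$ (Theorem 4). For odd $k$, equal weights attain $f$ (Proposition 5).
2. For fixed $\alpha$ at a fixed distance below $W$, as $k\to\infty$ and $\max_iw_i\to0$, both max–min errors equal $e^{-(1+o(1))\Lambda^*}$ for an explicit $\Lambda^*$ (Theorem 7). Equal weights are the unique minimizer of $\Lambda^*$.
3. In boosting with a class of $n$ classifiers, the binomial tail can be replaced by a constant times the hypergeometric tail, at the cost of six more members (Corollary 8).

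The letters $c,C$ denote positive absolute constants whose values may change. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $L\ge0$ put
$$G(L)=\Phi(-\sqrt{2L}),\qquad R(L)=e^LG(L)=\int_0^\infty e^{-q\sqrt{2L}}\varphi(q)\,dq .$$
The function $R$ is continuous and decreasing, with $R(0)=1/2$ and $R(L)\sim(4\pi L)^{-1/2}$ as $L\to\infty$. Hence $G(L)$ is within constant factors of $e^{-L}/\sqrt{1+L}$.

## 3. Classification margin and pruning error

### 3.1. Bounds for the minimal error

#### 3.1.1. Sums of Bernoulli variables

A *Bernoulli sum* is a finite sum of independent $\{0,1\}$-valued variables. Let $X$ be one, with mean $\mu$ and variance $s^2$. We use four standard facts.

**(B1)** If $s>0$, then $\sup_j|sP(X=j)-\varphi((j-\mu)/s)|\le C/s$. This is Platonov's local limit theorem; see [13]. In particular, $\max_jP(X=j)\le C/(1+s)$.

**(B2)** $X$ has a mode at distance less than 1 from $\mu$ [5]. By Chebyshev's inequality, a mode has probability at least $c/(1+s)$.

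**(B3)** If $X'$ is an independent Bernoulli sum, then $X$ conditioned on the value of $X+X'$ is distributed as a Bernoulli sum. Indeed, up to a shift, its generating polynomial is proportional to the coefficientwise product of two real-rooted polynomials with nonnegative coefficients. Such a product is real-rooted by Maló's theorem [14, Part V].

**(B4)** Suppose the odds of a Bernoulli($p$) variable are multiplied by $r\in[1/H,H]$. Its variance is then multiplied by $r/(1-p+pr)^2\in[1/H,H]$, and its mean changes by at most $(H-1)p(1-p)$.

The first lemma recovers the factor that Markov's inequality loses, in the spirit of Talagrand [16].

**Lemma 1.** *Let $M=b-2vX$, where $b$ is real, $v>0$ and $X$ is a Bernoulli sum. Suppose $Ee^{-M}\le\rho e^{-L}$ with $\rho\ge1$ and $L\ge0$.*

1. *$P(M\le0)\le C\rho^2e^{2v}G(L)$.*
2. *Along any sequence with $v\to0$, $\rho\to1$ and $\inf L>0$, we have $P(M\le0)\le(1+o(1))G(L)$.*

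**Proof.** Write $Ee^{-M}=e^{-L'}$, so that $L'\ge L-\log\rho$. Let $\hat P$ have density $e^{L'-M}$. Under $\hat P$, $X$ is again a Bernoulli sum, and
$$P(M\le0)=e^{-L'}A,\qquad A=\hat E[e^M;M\le0].$$
Let $\hat\mu$ and $V$ be the mean and variance of $M$ under $\hat P$. Taylor's formula for the cumulant generating function, together with (B4), gives
$$L'=\log\hat Ee^M=\hat\mu+\theta V/2,\qquad e^{-2v}\le\theta\le e^{2v}. \tag{1}$$
The values of $M$ are spaced $2v$ apart, so
$$A\le\frac{\max_j\hat P(X=j)}{1-e^{-2v}}. \tag{2}$$
If $\hat\mu>0$, Chebyshev's inequality also gives
$$A\le V/\hat\mu^2. \tag{3}$$

*Part 1.* Always $A\le1$. Suppose $L'\ge1$. If $V\ge e^{-2v}L'$, then (2), (B1) and $2v/(1-e^{-2v})\le e^v$ give $A\le Ce^{2v}/\sqrt{L'}$. Otherwise (1) gives $\hat\mu\ge L'/2$, and (3) gives $A\le4/L'$. In all cases
$$P(M\le0)\le Ce^{2v}e^{-L'}(1+L'_+)^{-1/2}.$$
The right side decreases in $L'$, and $1+L\le\rho\,(1+(L-\log\rho)_+)$. This proves part 1.

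*Part 2.* Since $L'\ge L-o(1)$, it suffices to prove $A\le(1+o(1))R(L')$. Pass to a subsequence along which $L'\to L_\infty\in(0,\infty]$ and $V/(2L')\to\gamma\in[0,\infty]$. Note that $\theta\to1$. If $V\to\infty$, then (2) and (B1) give
$$A\le(1+o(1))(2\pi V)^{-1/2}. \tag{4}$$

Suppose $L_\infty=\infty$. For $\gamma\ge1$, (4) gives the claim. For $\gamma<1$, (1) and (3) give $A=O(1/L')=o(R(L'))$.

Suppose $L_\infty<\infty$. For $\gamma=\infty$ we have $A\to0$ by (4), and for $\gamma=0$ we have $A\to0$ by (1) and (3). Otherwise $V\to V_\infty\in(0,\infty)$. Under $\hat P$, the variable $M$ then converges in law to a normal variable with mean $L_\infty-V_\infty/2$ and variance $V_\infty$. Therefore
$$A\to e^{L_\infty}\Phi\Big(-\frac{L_\infty+V_\infty/2}{\sqrt{V_\infty}}\Big)\le R(L_\infty),$$
by the arithmetic–geometric mean inequality. □

#### 3.1.2. Drawing without replacement from unequal weights

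For $v>0$ and $\lambda\ge0$ define
$$u_i=(v-\lambda w_i)_+,\qquad d_i=\frac{\tanh u_i}{\tanh v},\qquad a_i=\max(v,\lambda w_i), \tag{5}$$
$$\Lambda(v,\lambda;\alpha)=\lambda\alpha+\sum_{i=1}^n\log\cosh u_i-(n-k)\log\cosh v. \tag{6}$$
Call $(v,\lambda)$ *admissible* if $\sum_id_i=n-k$. As $\lambda$ grows, this sum moves continuously from $n$ to the number of zero weights. So if more than $k$ weights are positive, every $v$ has an admissible $\lambda$.

**Definition 4** (*The tanh rule*). Given an admissible pair, drop each member $i$ independently with probability $d_i$. Condition on exactly $k$ members surviving, and give survivor $i$ the voting weight $a_i$.

The conditioning is Hájek's rejective sampling [10]. Analysing it by exponential tilting and local limit estimates follows [2]. The new ingredient is the choice (5).

**Proposition 2.** *Fix an admissible pair and an instance with margin $mr$. Let $p$ be the probability that the tanh rule errs on this instance, and write $\Lambda=\Lambda(v,\lambda;mr)$.*

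1. *$p\le Ce^{v-\Lambda}$. Hence, for every margin distribution, some committee of size $k$ has error at most*
$$\int_{-1}^1\min\{1,Ce^{v-\Lambda(v,\lambda;\alpha)}\}\,dF_m(\alpha).$$
2. *If $\Lambda\ge L\ge0$, then $p\le Ce^{4v}G(L)$.*
3. *Along any sequence with $\Lambda\ge L$, $\inf L>0$ and $v\to0$, we have $p\le(1+o(1))G(L)$.*

**Proof.** For both $z=1$ and $z=-1$,
$$d_i+(1-d_i)\cosh v\;e^{-a_iz}=\frac{\cosh v}{\cosh u_i}\,e^{-\lambda w_iz}. \tag{7}$$
If $u_i=0$, this holds because $d_i=0$ and $a_i=\lambda w_i$. If $u_i>0$, then $a_i=v$. Multiplying by $e^{vz}/\cosh v=1+z\tanh v$ turns both sides into $1+z\tanh u_i$. (A trigonometric counterpart of this identity is used in randomized quantum simulation [8].)

Let $P$ be the product law of the surviving set $S$ before conditioning. Put $N=|S|$ and $M=\sum_{i\in S}a_iz_i$. Multiplying (7) over $i$ gives
$$E[(\cosh v)^Ne^{-M}]=(\cosh v)^ke^{-\Lambda}.$$
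Thus this expectation depends on the instance only through its margin. Let $\tilde P$ be the product law with density proportional to $(\cosh v)^Ne^{-M}$. Then
$$P(S)=e^{-\Lambda}e^{M}\tilde P(S)\qquad\text{whenever }|S|=k. \tag{8}$$
Consequently
$$E[e^{-M}\mid N=k]=\rho e^{-\Lambda},\qquad\rho=\tilde P(N=k)/P(N=k).$$

We next bound $\rho$. Members with $u_i=0$ always survive. For the others, $\tilde P$ multiplies the odds of survival by $(1+e^{-2vz_i})/2\in[e^{-2v},e^{2v}]$. Let $s^2$ and $\tilde s^2$ be the variances of $N$ under $P$ and $\tilde P$. By (B4), $\tilde s\ge e^{-v}s$. Admissibility means $EN=k$, so (B1) and (B2) give
$$\rho\le C\,\frac{1+s}{1+\tilde s}\le Ce^v.$$

We also have $\rho\le1+o(1)$ as $v\to0$. Along subsequences with $s\to\infty$ this follows from (B1). If $s$ stays bounded, then $P(N=k)$ is bounded below, while by (B4) the total variation distance between $P$ and $\tilde P$ is at most $(e^{2v}-1)s^2\to0$.

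Part 1 follows from Markov's inequality and averaging over $D$. On the event $N=k$ we have $M=b-2vX$, where $b$ is constant and $X$ counts the wrong survivors with $u_i>0$. By (B3), $X$ is conditionally a Bernoulli sum. Lemma 1, applied with $\max(\rho,1)$, gives parts 2 and 3. □

**Remark 1.** Hold $\tau=v/\lambda$ fixed. As $v\to0$, $d_i\to(1-w_i/\tau)_+$, which gives threshold sampling. As $v\to\infty$, $d_i\to I(w_i<\tau)$, which keeps the heaviest members. The tanh rule interpolates between these two methods.

**Remark 2.** The left side of (7), multiplied by $e^{\lambda w_iz}$, is convex in $z$. So (7) holds with "$\le$" for all $z\in[-1,1]$. Since $P(N=k)\ge c/\sqrt k$, we get $p\le C\sqrt k\,e^{-\Lambda}$ for real-valued votes in $[-1,1]$. For a finite label set $Y$, apply this to $z_i=I(h_i(x)=y)-I(h_i(x)=j)$ for each $j\ne y$. With the multiclass margin of [3], the pruned plurality vote then errs with probability at most $C|Y|\sqrt k\,e^{-\Lambda}$.

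#### 3.1.3. Comparison with equal weights

For $0\le m<1$ let
$$J(m)=\max_u\,(mu-\log\cosh u)=m\operatorname{artanh}m+\tfrac12\log(1-m^2).$$
For $\beta<1$ put
$$\Lambda_0=(n-k)J(\beta)-nJ(\alpha),\qquad\sigma^2=k(1-k/n).$$

**Lemma 3.** *Let $\beta<1$ and $v=\operatorname{artanh}\beta$.*

1. *For all $w$ and $\lambda\ge0$, $\Lambda(v,\lambda;\alpha)\ge\Lambda_0$. Equality holds exactly when every $u_i$ equals $\operatorname{artanh}\alpha$.*
2. *We have*
$$\Lambda_0\ge\frac n{n-k}\cdot\frac k2\log\frac1{1-\alpha^2}\ge\frac{\beta^2\sigma^2}2, \tag{9}$$
*and $\Lambda_0\sim\beta^2\sigma^2/2$ as $\beta\to0$.*
3. *If $t$ is an integer, then $f(n,k,\alpha)\ge ce^{-2v}G(\Lambda_0)$, and $f(n,k,\alpha)\ge(1-o(1))G(\Lambda_0)$ as $\beta\to0$.*

*The asymptotic statements are uniform in $n$ and $k$.*

**Proof.** *Part 1.* Since $\lambda w_i\ge v-u_i$,
$$\alpha\lambda w_i+\log\cosh u_i\ge\alpha v-(\alpha u_i-\log\cosh u_i)\ge\alpha v-J(\alpha),$$
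with equality exactly when $\tanh u_i=\alpha$. Sum over $i$, and use $n\alpha v-(n-k)\log\cosh v=(n-k)J(\beta)$.

*Part 2.* We have
$$\Lambda_0=n\alpha\Big[\frac{J(\beta)}\beta-\frac{J(\alpha)}\alpha\Big]=n\alpha\int_\alpha^\beta\frac{-\log(1-m^2)}{2m^2}\,dm .$$
The integrand is increasing and tends to $1/2$ at zero. Also $n\alpha(\beta-\alpha)=k\alpha\beta=\beta^2\sigma^2$. Both claims follow.

*Part 3.* Take equal weights and $u_i=\operatorname{artanh}\alpha$. Then $d_i=1-k/n$, and the tanh rule is the majority of a uniformly random $k$-subset. On an instance with $t$ wrong members it errs with probability $f=f(n,k,\alpha)$, and $\Lambda=\Lambda_0$.

Under $\tilde P$, member $i$ survives with probability $(k/n)/(1+\alpha z_i)$. So the numbers $X$ and $X'$ of wrong and right survivors are independent binomial variables. Both have mean $k/2$, and their variances are
$$s_-^2=\frac{\sigma^2}2\,\frac{1-\beta}{1-\alpha},\qquad s_+^2=\frac{\sigma^2}2\,\frac{1+\beta}{1+\alpha}.$$
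In particular $s_-\le s_+\le\sigma$. Under $P$, the variance of $N$ is $\sigma^2$. By (8),
$$e^{\Lambda_0}f=\sum_{j\ge k/2}e^{-v(2j-k)}\,\frac{\tilde P(X=j)\,\tilde P(X'=k-j)}{P(N=k)}. \tag{10}$$

We claim that
$$\tilde P(X=j)\ge\frac c{1+s_-},\qquad\tilde P(X'=k-j)\ge\frac c{1+s_+}$$
for at least $c(1+s_-)$ consecutive integers $j$, starting at $\lceil k/2\rceil$. If $s_-$ exceeds a large constant, apply (B1) for $j\le k/2+s_-$. Otherwise only $j=\lceil k/2\rceil$ is needed, and (B2) applies. For odd $k$, note here that a binomial law with half-integer mean gives the two neighbours of its mean probabilities within a factor 2 of each other.

Since $P(N=k)\le C/(1+\sigma)$, (10) yields
$$e^{\Lambda_0}f\ge ce^{-v}\,\frac{\min(1+s_-,\,1+1/v)}{1+s_-}\ge\frac{ce^{-v}}{1+v\sigma}.$$
Now $v\le\sinh v\le\beta e^v$, and $\beta\sigma\le\sqrt{2\Lambda_0}$ by (9). This proves the first bound.

Finally let $\beta\to0$. Because $n\alpha=n-2t\ge1$, we have $n-k\ge1/\beta\to\infty$. Along a subsequence with constant $k$, the hypergeometric law tends to $\mathrm{Bin}(k,1/2)$. Then $f\ge1/2-o(1)$, which suffices.

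If instead $k\to\infty$, then $\sigma\to\infty$ and $s_\pm^2\sim\sigma^2/2$. Put $q=(2j-k)/\sigma$. By (B1), the fraction in (10) is $(1+o(1))(2/\sigma)\varphi(q)$, uniformly on any fixed interval $0\le q\le Q$. On that interval, $e^{-v\sigma q}\varphi(q)$ changes by a factor $1+o(1)$ between consecutive values of $q$. Hence
$$e^{\Lambda_0}f\ge(1-o(1))\int_0^Qe^{-v\sigma q}\varphi(q)\,dq\ge\big(1-2\Phi(-Q)-o(1)\big)R(v^2\sigma^2/2).$$
The last step uses that $e^{-v\sigma q}$ decreases in $q$. By part 2, $R(v^2\sigma^2/2)\sim R(\Lambda_0)$. Let $Q\to\infty$. □

**Theorem 4.** *Suppose that $n(1-\alpha)/2$ is an integer and $\beta=n\alpha/(n-k)<1$.*

1. *There is a function $K$ of $\beta$ alone, with $K(\beta)\le C(1-\beta^2)^{-3}$ and $K(\beta)\to1$ as $\beta\to0$, such that every weight vector satisfies*
$$\mathrm{err}^*(w,k,\alpha)\le K(\beta)\,f(n,k,\alpha).$$
2. *For every weight vector and every integer $j\ge0$,*
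$$\mathrm{err}^*(w,k+j,\alpha)\le C(1-\beta^2)^{(j-6)/2}f(n,k,\alpha).$$

*In particular, $k+6$ members achieve error at most $Cf(n,k,\alpha)$, and $k+\lceil C/\alpha^2\rceil$ members achieve error at most $f(n,k,\alpha)$.*

**Proof.** We begin with part 2. If at most $k+j$ weights are positive, the error is zero. Otherwise take $v=\operatorname{artanh}\beta$, and choose $\lambda$ admissible for size $k+j$. Replacing $k$ by $k+j$ adds $j\log\cosh v$ to (6), and (6) increases with the margin. By Lemma 3(1), Proposition 2(2) applies to every instance with $mr\ge\alpha$, with
$$L=\Lambda_0+j\log\cosh v .$$
Average over $D$. Since $R$ decreases, Lemma 3(3) gives
$$\mathrm{err}^*(w,k+j,\alpha)\le Ce^{4v}(\cosh v)^{-j}G(\Lambda_0)\le Ce^{6v}(\cosh v)^{-j}f .$$
Part 2 follows from $e^v\le2\cosh v$ and $\cosh v=(1-\beta^2)^{-1/2}$. The last sentence of the theorem follows because $\beta\ge\alpha$.

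For part 1, let $K(\beta)$ be the larger of 1 and the supremum of $\mathrm{err}^*/f$ over all cases with the given $\beta$. Part 2 with $j=0$ bounds $K(\beta)$. Consider any sequence of cases with $\beta\to0$. Along a subsequence with $\inf\Lambda_0>0$, Proposition 2(3) and Lemma 3 give
$$\mathrm{err}^*\le(1+o(1))G(\Lambda_0)\le(1+o(1))f.$$
Along a subsequence with $\Lambda_0\to0$, Lemma 3(3) gives $f\ge1/2-o(1)$. A single member drawn from $w$ has expected error at most $1/2$, so again $\mathrm{err}^*\le(1+o(1))f$. □

**Remark 3.** The binomial tail has exponent $\frac k2\log\frac1{1-\alpha^2}$. By (9), the new exponent is larger by a factor of at least $n/(n-k)$. When half of the members are kept, it is at least doubled.

**Remark 4.** Rejective sampling with probabilities proportional to the weights would not prove Theorem 4. Let $12\mid n$ and $k=n/2$. Give half of the members weight $2/(3n)$ and the others weight $4/(3n)$. Proportional sampling keeps them with probabilities $1/3$ and $2/3$ before conditioning, and gives the survivors equal votes. If exactly the light members are wrong, then $\alpha=1/3$, and this method errs with probability at least
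$$\binom{n/2}{n/4}^2(2/9)^{n/2}=e^{-(0.0588\ldots+o(1))n}.$$
Here $\Lambda_0=0.0646\ldots n$, so the method is exponentially worse than the hypergeometric bound.

### 3.2. The tightness property

#### 3.2.1. Equal weights

Cai et al. [3] remark that their hypergeometric bound cannot be improved. For completeness we give the standard likelihood argument, which also covers adaptive rules.

**Proposition 5.** *For equal weights, odd $k$ and integer $t$, we have $\mathrm{err}^{\rm ad}=\mathrm{err}^*=f(n,k,\alpha)$.*

**Proof.** A uniformly random $k$-subset gives $\mathrm{err}^*\le f$. For the reverse bound, let $y$ be uniform, and let the wrong members form an independent uniformly random $t$-subset. We may assume that the tree evaluates exactly $k$ distinct members on every path.

There are $\binom kj$ leaves that have seen $j$ negative votes. Such a leaf has probability $\binom{n-k}{t-j}/\binom nt$ given $y=1$, and $\binom{n-k}{t-k+j}/\binom nt$ given $y=-1$. For $j>k/2$ the first is at most the second, because $2t<n$. By symmetry, the error is at least
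$$\sum_{j>k/2}\binom kj\binom{n-k}{t-j}\Big/\binom nt=f.\qquad\square$$

#### 3.2.2. The optimal exponent for given weights

For $0<\alpha<W$ define
$$\Lambda^*(\alpha)=\max_{v>0}\,\min_{\lambda\ge0}\Big[\lambda\alpha+\sum_i\log\cosh\big((v-\lambda w_i)_+\big)-(n-k)\log\cosh v\Big]. \tag{11}$$
No integrality assumption is needed in this subsection.

**Lemma 6.** *Let $0<\alpha<W$.*

1. *The value (11) is attained at an admissible pair $(v^*,\lambda^*)$ with $\tanh v^*\le\alpha/W$.*
2. *For $\alpha<\alpha'<W$,*
$$\Lambda^*(\alpha')\le\Lambda^*(\alpha)+\frac{k(\alpha'-\alpha)}{2(W-\alpha')}.$$
3. *$\Lambda^*(\alpha)\ge\Lambda_0$, with equality exactly for equal weights.*

**Proof.** *Part 1.* The function (6) is continuously differentiable, with
$$\partial_\lambda\Lambda=\alpha-\tanh v\sum_iw_id_i,\qquad\partial_v\Lambda=\tanh v\Big(\sum_id_i-(n-k)\Big).$$
The first derivative increases strictly in $\lambda$ until it reaches $\alpha>0$. So there is a unique minimizer $\lambda(v,\alpha)$, and it is continuous in $(v,\alpha)$. By the envelope theorem, $\min_\lambda\Lambda$ is differentiable in $v$, with derivative $\partial_v\Lambda$ evaluated at the minimizer.

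If $\tanh v\le\alpha$, the minimizer is 0 and this derivative is $k\tanh v>0$. If $\tanh v>\alpha/W$, the minimizer satisfies $\sum_iw_id_i=\alpha/\tanh v<W$. As $0\le d_i\le1$, this forces $\sum_id_i<n-k$, so the derivative is negative. The maximum is therefore attained between these two ranges. The derivative vanishes there, which is admissibility.

*Part 2.* At an admissible pair, at least $n-k$ members have $d_i>0$. So each of the $n-k$ lightest members has $\lambda w_i<v$, and hence
$$\tanh v-\tanh u_i\ge\lambda w_i(1-\tanh^2v).$$
The left sides are nonnegative for all $n$ members and sum to $k\tanh v$. Thus $\lambda W(1-\tanh^2v)\le k\tanh v$, and part 1 gives
$$\lambda^*\le\frac{k\alpha}{W^2-\alpha^2}\le\frac k{2(W-\alpha)}.$$

For $0<\alpha_1<\alpha$ put $\lambda_1=\lambda(v^*,\alpha_1)$. Then
$$\Lambda^*(\alpha)\le\Lambda(v^*,\lambda_1;\alpha)\le\Lambda^*(\alpha_1)+\lambda_1(\alpha-\alpha_1).$$
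As $\alpha_1\uparrow\alpha$ we have $\lambda_1\to\lambda^*$. So the upper left Dini derivative of $\Lambda^*$ at every $\alpha\in(0,W)$ is at most $k/(2(W-\alpha))$. By part 1, $\Lambda^*$ is locally the maximum of a jointly continuous function over a compact interval, so it is continuous. The claim follows.

*Part 3.* Here $\beta<1$, because $\alpha<W\le1-k/n$. Taking $v=\operatorname{artanh}\beta$, Lemma 3(1) shows that $\Lambda^*\ge\Lambda_0$, and that equality forces equal weights. Conversely, for equal weights, $\partial_\lambda\Lambda=0$ and admissibility give $\tanh u_i=\alpha$ and $\tanh v^*=\beta$. So $\Lambda^*=\Lambda_0$. □

**Theorem 7.** *Let $\delta>0$. Suppose that $0<\alpha\le W-\delta$ and $\max(\|w\|_2,1/k)\le\delta/14$. Then*
$$\Lambda^*(\alpha)-C_\delta\;\le\;\log\frac1{\mathrm{err}^*(w,k,\alpha)}\;\le\;\log\frac1{\mathrm{err}^{\rm ad}(w,k,\alpha)}\;\le\;\Lambda^*(\alpha)+C_\delta\big(k\|w\|_2+\sqrt{k\log k}\big),$$
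*where $C_\delta$ depends only on $\delta$. The first inequality is achieved by the tanh rule at $(v^*,\lambda^*)$. In particular, if $\alpha$ and $\delta$ are fixed, $k\to\infty$ and $\max_iw_i\to0$, then both errors equal $e^{-(1+o(1))\Lambda^*(\alpha)}$.*

**Proof.** By Lemma 6(1), $\tanh v^*\le1-\delta$. So Proposition 2(1) gives the first inequality. The second is immediate. The asymptotic statement follows from the displayed bounds, since $\|w\|_2^2\le\max_iw_i$ and $\Lambda^*\ge\Lambda_0\ge k\alpha^2/2$. It remains to prove the third inequality.

Put
$$\varepsilon=\max(\|w\|_2,1/k),\qquad\alpha'=\alpha+7\varepsilon\le W-\delta/2,\qquad\bar v=\operatorname{artanh}(1-\delta/2).$$

*The distribution.* Let $\mathcal B$ be the set of positive multiples of $\varepsilon$ that are at most $\alpha'/W$. It has at most $1/\varepsilon$ elements. For $b\in\mathcal B$, let $v=\operatorname{artanh}b\le\bar v$ and $\lambda=\lambda(v,\alpha')$. Then
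$$\Lambda(v,\lambda;\alpha')\le\Lambda^*(\alpha'). \tag{12}$$
Let $u_i^b$ be the corresponding values in (5), and define a product law on $\{-1,1\}^n$ by
$$Q_b(z)=\prod_i\frac{e^{u_i^bz_i}}{2\cosh u_i^b}.$$
Choose $b$ uniformly from $\mathcal B$ and draw $z$ from $Q_b$. If $\sum_iw_iz_i<\alpha$, replace $z$ by the all-ones vector. Draw an independent uniform label $y$, and set $x=yz$ and $h_i(x)=x_i$. This defines a distribution $D$ with $mr\ge\alpha$ everywhere.

*Balanced leaves.* Fix a tree that evaluates exactly $k$ distinct members on every path. A leaf consists of a set $S$ of evaluated members and their answers $\xi\in\{-1,1\}^S$. Whatever labels the leaves carry, the error is at least
$$\frac12\sum_{\text{leaves}}\min\{P_D(z_S=\xi),\,P_D(z_S=-\xi)\}. \tag{13}$$
Put $\Delta=\bar v\sqrt{2k\log(8/\varepsilon)}$. Call a leaf *balanced* if
$$\Big|\sum_{i\in S}w_i\xi_i\Big|\le2\varepsilon\qquad\text{and}\qquad\Big|\sum_{i\in S}u_i^b\xi_i\Big|\le\Delta\quad\text{for all }b\in\mathcal B.$$
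When the queries are answered by fair coins, these sums are final values of martingales. The first has variance at most $\varepsilon^2$, so the first condition fails with probability at most $1/4$. By Azuma's inequality and a union bound, the second fails with probability at most $1/4$. Hence at least $2^{k-1}$ leaves are balanced.

*The probability of a balanced leaf.* Fix a balanced leaf, and let $\omega=\sum_{i\notin S}w_i\in[W,1]$. Let $b$ be the least multiple of $\varepsilon$ with $b\omega\ge\alpha+4\varepsilon$. Then $b\omega\le\alpha+5\varepsilon$, so $b\in\mathcal B$. Write $v,\lambda,u_i$ for its parameters, and put $g_i=v-u_i\in[0,\lambda w_i]$.

Let $P'$ make the coordinates outside $S$ independent with common mean $b$. On those coordinates,
$$\frac{dQ_b}{dP'}=\exp\Big(-\sum_{i\notin S}g_iz_i\Big)\prod_{i\notin S}\frac{\cosh v}{\cosh u_i}.$$
Under $P'$, the sum $\sum_{i\notin S}w_iz_i$ has mean at least $\alpha+4\varepsilon$ and variance at most $\varepsilon^2$. The sum $\sum_{i\notin S}g_iz_i$ has mean at most $\lambda(\alpha+5\varepsilon)$ and variance at most $\lambda^2\varepsilon^2$. By Chebyshev's inequality, with probability at least $1/2$ the first sum is at least $\alpha+2\varepsilon$ and the second is at most $\lambda\alpha'$. Therefore
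$$Q_b\Big(\sum_{i\notin S}w_iz_i\ge\alpha+2\varepsilon\Big)\ge\frac12e^{-\lambda\alpha'}\prod_{i\notin S}\frac{\cosh v}{\cosh u_i}. \tag{14}$$
Since the leaf is balanced, for either sign we also have
$$Q_b(z_S=\pm\xi)\ge2^{-k}e^{-\Delta}\prod_{i\in S}\frac1{\cosh u_i}. \tag{15}$$
The events in (14) and (15) are independent. Together they imply that the margin is at least $\alpha$, so $z$ is not replaced. Multiplying the bounds and using (12),
$$P_D(z_S=\pm\xi)\ge\varepsilon\,2^{-k-1}e^{-\Delta-\Lambda^*(\alpha')}.$$

By (13), every tree has error at least $(\varepsilon/8)e^{-\Delta-\Lambda^*(\alpha')}$. Lemma 6(2) gives $\Lambda^*(\alpha')\le\Lambda^*(\alpha)+7k\varepsilon/\delta$. Since $1/k\le\varepsilon\le\|w\|_2+1/k$, the third inequality follows. □

**Remark 5.** The third inequality needs some restriction on the weights. If one weight exceeds $1/2$, that member is right whenever the margin is positive, so both errors are zero. Proposition 2 and Theorem 4 need no such restriction.

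## 4. Boosting with a finite class

### 4.1. The accuracy guarantee

Weak learnability supplies a weighted vote with a large margin, but its weights need not be equal. Theorem 4 removes this obstacle to using the hypergeometric bound.

**Corollary 8.** *Let $\mathcal H$ consist of $n$ binary classifiers, and let $t$ be an integer with $0<t<n/2$. Suppose that, for every distribution on a given set of labelled instances, some member of $\mathcal H$ has error at most $t/n$. Put $\alpha=1-2t/n$ and let $1\le k<n$. Then, for every distribution on that set:*

1. *some committee of size $k+6$ has error at most $Cf(n,k,\alpha)$;*
2. *if $\beta<1$, some committee of size $k$ has error at most $K(\beta)f(n,k,\alpha)$.*

*For odd $k$, there are such a class and such a distribution for which every adaptive rule of size $k$ has error at least $f(n,k,\alpha)$.*

**Proof.** Only finitely many vectors $z$ occur. As in [7], the minimax theorem gives weights with $mr\ge\alpha$ on every instance. If $\beta<1$, apply Theorem 4. If $\beta\ge1$, the $k+1$ heaviest members never err. In the example of Proposition 5 exactly $t$ members are wrong on each instance, so it satisfies the hypothesis. □

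### 4.2. The algorithm

Table 1 collects the steps. The random version uses only $w$, $k$ and $\alpha$. By (B2), it needs $O(\sqrt k)$ attempts in expectation.

**Table 1.** Pruning procedure.

| Step | Action |
|---|---|
| Input | Weights $w$, size $k$, and a margin level $\alpha$ with $\beta<1$. |
| Easy case | If $\alpha>W$, return the $k$ heaviest members with their original weights. |
| Parameters | Take $v=\operatorname{artanh}\beta$ and solve $\sum_id_i=n-k$ for $\lambda$. For the exponent of Theorem 7, use $(v^*,\lambda^*)$ instead. |
| Drawing | Drop each member $i$ with probability $d_i$. Restart from the full pool until exactly $k$ survive. |
| Output | The survivors, with voting weights $\max(v,\lambda w_i)$. |

On a training set of $m$ instances, the drawing can be made deterministic by conditional expectations. Decide the members one at a time, each time taking the feasible choice with the smaller conditional expected error. For one instance, this conditional probability is determined by the laws of two Bernoulli sums, which dynamic programming computes in $O(nk)$ operations. Given the numbers in (5), we thus find a committee at least as good as the average in $O(mn^2k)$ arithmetic operations. Returning the better of this committee and the best single member covers both cases in the proof of Theorem 4(1).

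## 5. Conclusions

The hypergeometric pruning bound does not depend on equal weights. For integer $t$ and $\beta<1$, it holds for every weighted vote up to a factor $K(\beta)$ that tends to 1 as $\beta\to0$. Under the conditions of Theorem 7, formula (11) gives the optimal error exponent of each particular weight vector, and the tanh rule attains it without seeing any data.

Three questions remain open. We have not proved that $K(\beta)$ can be taken to be exactly 1. For general margin distributions we obtain $P_D(mr<\alpha)+K(\beta)f(n,k,\alpha)$ and the integral in Proposition 2, but not the integrated hypergeometric bound that [3] proves for equal weights. Finally, we have not determined the optimal exponent when a few members carry a constant fraction of the weight.
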